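# Universal Portfolio Shrinkage Out of Sample: A Sharp Threshold for the Ridge Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

The universal portfolio shrinkage approximator (UPSA) of Kelly, Malamud, Pourmohammadi, and Trojani combines $L$ Ridge portfolios to maximize a leave-one-out estimate of utility. We determine when it also maximizes *true* out-of-sample utility. The number of assets is proportional to the sample size $T$, and $L=O(\log T)$. The answer depends on an explicit *leakage index* $\gamma$ of the Ridge grid. If $\gamma<1$, UPSA comes within $T^{-\min(1,\,2-2\gamma)+\varepsilon}$ of an oracle that knows the return distribution. If $\gamma>1$ and returns are Gaussian, its shortfall stays bounded away from zero. The constrained estimator attains the nearly parametric rate $T^{-1+\varepsilon}$ on grids of any size. A closed-form modification of UPSA attains this rate on both sides of the threshold.

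## 1 Introduction

An investor with about as many assets as observations has to shrink the sample Markowitz portfolio, and has to learn the shrinkage from the same data. (Kelly et al., 2024) treat Ridge portfolios with different penalties as funds and combine them by maximizing leave-one-out (LOO) utility. Their Theorem 1 solves this problem with free weights (UPSA) and with convex weights (CUPSA). Their Corollary 2 shows that, on a rich enough grid, UPSA nearly maximizes LOO utility over all continuous shrinkage functions.

These results concern the estimated objective. Whether the portfolios are optimal out of sample (OOS) is left open in footnote 13 of that paper. Consistency of LOO utility for each fixed function does not settle the question. Universality requires a growing grid, and the Ridge funds then become almost collinear, so free weights can magnify very small errors.

We answer the question for a general bulk covariance spectrum with finitely many priced factors. Deleting an observation moves an isolated sample eigenvalue by order $1/T$, and the size of the move reveals the squared factor return on the deleted date. A combination of Ridge functions can be of moderate size on the bulk and yet have slope about $T^\gamma$ at that eigenvalue. We compute $\gamma$ exactly from the Green function of the bulk.

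When $\gamma<1$, the ensemble cannot use the information in the eigenvalue, and UPSA is asymptotically optimal. For $\gamma\le1/2$, its rate is $T^{-1+\varepsilon}$, and the exponent one cannot be improved. We impose no bound on the weights and no condition on the spacing of the penalties.

When $\gamma>1$, the LOO returns span the *cube* of a factor return. UPSA allocates to this payoff, which no portfolio delivers, and with Gaussian returns it suffers a non-vanishing loss. Convex weights remove the threshold. So does holding the isolated eigenvalues fixed during cross-validation, which also preserves universality and the closed form.

## 2 Literature Review

Three lines of research are relevant.

**Spectral shrinkage:** Non-linear eigenvalue shrinkage for portfolios is developed in (Ledoit and Wolf, 2017). (Ruelloux et al., 2025) document that the performance of Ridge ensembles depends on the grid. For regression with a spiked covariance, (Lecoiu et al., 2026) identify the optimal spectral rule.

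**Cross-validation in high dimensions:** LOO tuning of one Ridge penalty is justified by (Hastie et al., 2022) and (Patil et al., 2021). The closest work is (Lu et al., 2026), who minimize LOO regression risk over polynomial filters. They prove uniform consistency over bounded coefficients, and an $O(1/T)$ excess risk for a fixed degree and a basis that is not nearly collinear. For a degree of order $\log T$, they obtain a polynomial rate of convergence to the best analytic filter.

Their distributional assumptions are weaker than ours. In exchange, we obtain a nearly $1/T$ rate for growing and arbitrarily collinear ensembles, and we locate the exact point at which consistency fails. They suggest that the degree need only be small relative to the sample size; the analogous statement for Ridge portfolios turns out to be false. Our modification of UPSA is a counterpart of their truncated estimator, which gives each separated eigenvalue its own coefficient.

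**Leakage, stability, and approximation:** (Austin et al., 2024) show that the mean of the training labels leaks the held-out label. (Breiman, 1996) recommends non-negative stacking weights. Our Lemma 1 uses the standard stability approach to cross-validation; see (Bousquet and Elisseeff, 2002). Lemma 3 is a uniform version of classical results in (Walsh, 1969). Logarithmic degrees also govern the stable extrapolation of analytic functions (Demanet and Townsend, 2019).

## 3 Out-of-Sample Optimal Shrinkage

Excess returns $F_1,\dots,F_T\in\mathbb R^N$ are i.i.d., with mean $\mu$ and second moment matrix $\Omega$. Put
$$S=\frac1T\sum_tF_tF_t',\qquad m=\frac1T\sum_tF_t,\qquad S_t=S-\frac{F_tF_t'}T,\qquad m_t=m-\frac{F_t}T .$$
A shrinkage function $f$ defines a portfolio, its LOO versions, and their returns:
$$\bar\pi(f)=f(S)m,\qquad \bar\pi_t(f)=f(S_t)m_t,\qquad R_t(f)=\bar\pi_t(f)'F_t .$$
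The value $f(0)$ never matters, because $m$ and $m_t$ lie in the ranges of $S$ and $S_t$.

Let $E_*$ denote expectation over a new return $F$, given the sample, and let $\|\cdot\|_*$ be the associated $L^2$ norm. On $\mathbb R^T$ we use $\langle a,b\rangle_T=T^{-1}\sum_ta_tb_t$ and its norm $\|\cdot\|_T$. With $U(x)=x-x^2/2$, the estimated and true utilities are
$$U_{LOO}(f)=\frac1T\sum_tU(R_t(f)),\qquad U_{OOS}(f)=E_*[U(\bar\pi(f)'F)].$$

A grid $Z=\{z_1,\dots,z_L\}$ is a deterministic set of distinct positive penalties, which may depend on $T$. The ensemble $\mathcal F(Z)$ is the real span of the functions $1/(\lambda+z_i)$. The constrained ensemble $\mathcal F_C(Z)$ is the convex hull of the functions $(\tau+z_i)/(\tau(\lambda+z_i))$, where $\tau=\operatorname{tr}S/N$.

The estimators $f_{UPSA}$ and $f_{CUPSA}$ maximize $U_{LOO}$ over these two sets. The UPSA weights are
$$W_{UPSA}=\bar\Sigma(Z)^{-1}\bar\mu(Z),\tag{1}$$
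where $\bar\mu(Z)$ and $\bar\Sigma(Z)$ are the first and second sample moments of the LOO Ridge returns.

**Definition 1 (Regret)** *For a class $\mathcal F$ of shrinkage functions,*
$$\operatorname{Reg}(f;\mathcal F)=\sup_{h\in\mathcal F}U_{OOS}(h)-U_{OOS}(f).$$

The benchmark is an oracle that sees both the sample and the true moments.

**Assumption 1** *We have $F_t=\mu+\Psi^{1/2}X_t$. The coordinates of $X_t$ are independent, with mean zero, unit variance, and uniformly bounded eighth moments. The norms of $\mu$, $\Psi$, and $\Psi^{-1}$ are bounded, the eigenvalue distribution of $\Psi$ converges to $H$, and $N/T\to c\in(0,\infty)\setminus\{1\}$.*

We use the following facts from (Silverstein and Bai, 1995) and (Silverstein and Choi, 1995). For $w$ in the upper half-plane $\mathbb C_+$, the equation
$$w=\Lambda(v):=-\frac1v+c\int\frac{\omega}{1+\omega v}\,dH(\omega)\tag{2}$$
has exactly one solution $v(w)\in\mathbb C_+$. It satisfies $v(w)=\int(\lambda-w)^{-1}d\varrho(\lambda)$ for a probability measure $\varrho$ on $[0,\infty)$ with mass $(1-c)_+$ at zero. The function $v$ extends continuously to the non-zero reals, where $\operatorname{Im}v$ is proportional to the density of $\varrho$.

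**Assumption 2**

*(a) The bulk $\mathcal B=\operatorname{supp}\varrho\setminus\{0\}$ is a finite union of non-degenerate compact intervals in $(0,\infty)$, and $\operatorname{Im}v>0$ in the interior of each.*

*(b) Among the $\min(N,T)$ largest eigenvalues of $S$, there are $r\ge0$ outliers $\lambda_1,\dots,\lambda_r$ that converge in probability to distinct points $\theta_j\in(0,\infty)\setminus\mathcal B$. The maximal distance of the others from $\mathcal B$ tends to zero in probability.*

*(c) The outliers are priced: their unit eigenvectors $u_j$, suitably signed, satisfy $n_j:=u_j'm\ge c_0$ with probability tending to one, for some $c_0>0$.*

Both assumptions are in force throughout Sections 3 and 4. Section 5 verifies the second in factor models. We write "whp" for "with probability tending to one," and $H^2$ for the Sobolev space $H^2(\mathbb R)$.

**Lemma 1 (Uniform LOO Moments)** *For $k=1,2$, there is a random variable $\Xi_k$ with $E[\Xi_k^2]\le C/T$ such that, simultaneously for all complex-valued $f_1,\dots,f_k\in H^2$,*
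$$\Big|\frac1T\sum_t\prod_{i=1}^kR_t(f_i)-E_*\prod_{i=1}^k\bar\pi(f_i)'F\Big|\le\Xi_k\prod_{i=1}^k\|f_i\|_{H^2}.$$
*This holds for any $k$ if moments of order $4k$ are uniformly bounded. Moreover, $\max_t\|\bar\pi_t(f)-\bar\pi(f)\|=o_P(1)$ for every fixed smooth $f$ with compact support.*

Thus, LOO utility is consistent on Sobolev balls. UPSA, however, searches over an unbounded set.

## 4 A Sharp Threshold for the Ridge Grid

Write $A^\delta$ for the closed complex $\delta$-neighborhood of a set $A$. Fix $\delta_0>0$ so that $\mathcal B^{2\delta_0}$ and the discs $\{\theta_j\}^{2\delta_0}$ are disjoint and lie in the open right half-plane. Fix also a compact interval $J\subset(0,\infty)$ that contains their real points.

Let $\lambda_{jt}$ be the eigenvalue of $S_t$ closest to $\theta_j$. Let $u_{jt}$ be a corresponding unit eigenvector, chosen without using $F_t$, with $n_{jt}:=u_{jt}'m_t\ge0$. Put $y_{jt}=u_{jt}'F_t$ and $y_j=u_j'F$.

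**Lemma 2 (Outliers Record the Deleted Return)** *Fix $\delta\in(0,\delta_0)$. Whp, every $S_t$ has exactly one eigenvalue in each $\{\theta_j\}^\delta$, and its other non-zero eigenvalues lie in $\mathcal B^\delta$. With $\beta_j=-\theta_jv(\theta_j)\ne0$, we have, uniformly in $t$,*
$$\lambda_j-\lambda_{jt}=(\beta_j+o_P(1))\,\frac{y_{jt}^2}{T}.\tag{3}$$

To exploit (3), a shrinkage function needs a slope of order $T$. Let $g(w,\zeta)$ be the Green function of the complement of $\mathcal B$ in the Riemann sphere, with pole at $\zeta$, extended by zero on $\mathcal B$. Define
$$G_Z(w)=\sum_{i=1}^Lg(w,-z_i).$$

**Definition 2 (Leakage Index)** *A sequence of grids is **logarithmic** if $L=O(\log T)$ and the limits*
$$\gamma_j=\lim_{T\to\infty}\frac{G_Z(\theta_j)}{\log T}$$
*exist. Its **leakage index** is $\gamma=\max_j\gamma_j$, with $\gamma=0$ if $r=0$.*

The numbers $g(\theta_j,-z)$ are bounded above and away from zero over all $z>0$. Hence $G_Z(\theta_j)$ has the order of $L$, and the limits exist along subsequences whenever $L=O(\log T)$. The next lemma shows that $G_Z$ is the exact growth rate of the ensemble.

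**Lemma 3 (Growth and Approximation)** *The following hold with constants independent of $Z$.*

*(a) For $f\in\mathcal F(Z)$, we have $|f(w)|\le e^{G_Z(w)}\sup_{\mathcal B}|f|$.*

*(b) There is a real function $\Phi_Z(w)=\mathrm{const}\cdot\prod_i(w-a_i)/(w+z_i)$, with all $a_i\in\mathcal B$, such that $\big|\log|\Phi_Z(w)|-G_Z(w)\big|\le C/\delta$ whenever $\operatorname{Re}w>0$ and $\operatorname{dist}(w,\mathcal B)\ge\delta$.*

*(c) Fix a contour $\Gamma$ around $J$ in the open right half-plane. If $f_0$ is real on $J$ and analytic on and inside $\Gamma$, some $f\in\mathcal F(Z)$ satisfies*
$$\sup_J|f-f_0|\le Ce^{-L/C}\sup_\Gamma|f_0|.$$
*Consequently, the uniform distance on $J$ from any fixed continuous function to $\mathcal F(Z)$ tends to zero as $L\to\infty$.*

The following estimate takes the place of a collinearity assumption.

**Lemma 4 (The Portfolio Controls the Shrinkage Function)** *For all $\varepsilon,A>0$, there is $\delta\in(0,\delta_0)$ such that, whp, every $h$ analytic near $\mathcal B^{\delta_0}$ satisfies*
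$$\sup_{\mathcal B^\delta}|h|\le T^\varepsilon\Big(\|\bar\pi(h1_{\mathcal B})\|+T^{-A}\sup_{\mathcal B^{\delta_0}}|h|\Big).\tag{4}$$
*For logarithmic grids and small enough $\delta$, whp every $f\in\mathcal F(Z)$ satisfies*
$$\sup_{\mathcal B^\delta}|f|\le T^\varepsilon\|\bar\pi(f)\|,\qquad \sup_{\{\theta_j\}^\delta}|f|\le T^{\gamma_j+\varepsilon}\|\bar\pi(f)\|.\tag{5}$$

We can now state the main result.

**Theorem 1 (Out-of-Sample Optimality of UPSA)** *Consider logarithmic grids with leakage index $\gamma$.*

*(i) If $\gamma<1$, then $\bar\Sigma(Z)$ is invertible whp and, for every $\varepsilon>0$,*
$$\operatorname{Reg}(f_{UPSA};\mathcal F(Z))=O_P\big(\underbrace{T^{-1+\varepsilon}}_{\text{sampling error}}+\underbrace{T^{-2(1-\gamma)+\varepsilon}}_{\text{leakage}}\big).$$

*(ii) If $\gamma>1$ and returns are Gaussian, then $\bar\Sigma(Z)$ is still invertible whp, but there is a constant $\Delta>0$ such that*
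$$\operatorname{Reg}(f_{UPSA};\mathcal F(Z))\ge\Delta\quad\text{whp}.$$

Part (ii) applies to every Gaussian model that satisfies our assumptions and has an outlier. The failure occurs even though only $O(\log T)$ weights are fitted to $T$ observations.

### 4.1 Removing the Threshold

Suppose the investor knows which sample eigenvalues are the outliers, for instance the $r$ largest. Whp, $\lambda_{jt}$ is the eigenvalue of $S_t$ closest to $\lambda_j$, so the following estimator is feasible.

**Definition 3 (Frozen UPSA)** *The estimator $f_{FUPSA}\in\mathcal F(Z)$ is given by (1), with the LOO returns replaced by*
$$R_t^\circ(f)=R_t(f)-\sum_{j=1}^r\big(f(\lambda_{jt})-f(\lambda_j)\big)\,n_{jt}\,y_{jt}.$$

It coincides with UPSA when there are no outliers.

**Theorem 2 (CUPSA and Frozen UPSA)** *Let $\varepsilon>0$.*

*(i) For logarithmic grids with any leakage index,*
$$\operatorname{Reg}(f_{FUPSA};\mathcal F(Z))=O_P(T^{-1+\varepsilon}).$$

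*(ii) Simultaneously over all finite grids, of any size,*
$$\sup_Z\ \operatorname{Reg}(f_{CUPSA};\mathcal F_C(Z))=O_P(T^{-1+\varepsilon}).$$

Universality therefore holds for the investor's actual objective.

**Corollary 3 (Out-of-Sample Universality)** *Consider logarithmic grids with $L\to\infty$.*

*(i) For every compact set $\mathcal K$ of continuous functions on $J$, $\operatorname{Reg}(f_{FUPSA};\mathcal K)\le o_P(1)$. The same holds for $f_{UPSA}$ if $\gamma<1$.*

*(ii) Let $\mathcal M$ be the class of all non-negative, matrix monotone decreasing functions on $(0,\infty)$. Alternatively, let it be any uniformly bounded class of functions $f_0$ as in Lemma 3(c). There is $C_0$ such that $L\ge C_0\log T$ implies $\operatorname{Reg}(f_{FUPSA};\mathcal M)\le O_P(T^{-1+\varepsilon})$ for every $\varepsilon>0$.*

### 4.2 Economic Interpretation of the Threshold

Let $\hat x=\bar\pi(f_{UPSA})'F$ be the UPSA return, and let $x^*$ be the return of the oracle in $\mathcal F(Z)$. Since $x^*$ is the orthogonal projection of $1$ on the ensemble's returns,
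$$\operatorname{Reg}(f_{UPSA};\mathcal F(Z))=\tfrac12\|x^*-\hat x\|_*^2 .\tag{6}$$
Above the threshold, UPSA builds a stochastic discount factor for a market that also contains powers of the factor returns.

**Proposition 4 (UPSA Prices Non-Traded Payoffs)** *Consider logarithmic grids with $\gamma>1$. Suppose the coordinates of $X_t$ have uniformly bounded densities and uniformly bounded moments of each order.*

*(i) Whp, $\bar\Sigma(Z)$ is invertible and $\|\bar\pi(f_{UPSA})\|\le C$. There is a polynomial*
$$q=\sum_{j=1}^r\sum_{k=1}^{\lfloor\gamma_j\rfloor}a_{jk}\,y_j^{2k+1},$$
*with $|a_{jk}|\le C$ whp, such that*
$$E_*[(1-\hat x-q)\,h]=o_P(1)\tag{7}$$
*for each of the following payoffs $h$: the payoff $\hat x+q$; the return $\bar\pi(f_0)'F$ for any fixed continuous $f_0$; each $y_j$; and each $y_j^3$ with $\gamma_j>1$.*

*(ii) If $r=1$ and $1<\gamma<2$, then, with $y=y_1$,*
$$\operatorname{Reg}(f_{UPSA};\mathcal F(Z))\ge\frac{\big(E_*[(1-x^*)y^3]\big)^2}{2\,\big\|y^3-y\,E_*[y^6]/E_*[y^4]\big\|_*^2}-o_P(1).$$

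The weights are chosen as though the investor held $\hat x+q$, but she receives only $\hat x$. The numerator in (ii) is the squared error that the oracle's discount factor makes in pricing $y^3$. For Gaussian returns this error is $-2(E_*y)^3E_*[1-x^*]+o_P(1)$, as shown in (14) below. The bound is then positive, although small when the factor's Sharpe ratio is small.

## 5 Factor Models

**Proposition 5 (Factor Models Satisfy Assumption 2)** *Let Assumption 1 hold. Suppose $F_t$ consists of two independent blocks. The first has fixed dimension $k$, fixed mean $\mu_f$, and a fixed second moment matrix $\Omega_f$ with simple eigenvalues $\omega_i$ and no eigenvector orthogonal to $\mu_f$. The second is centered Gaussian and, on its own, satisfies Assumption 2 with $r=0$.*

*Then Assumption 2 holds. The $\theta_j$ are the solutions of $1+\omega_iv(\theta)=0$, $i\le k$, outside $\mathcal B\cup\{0\}$.*

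White noise is an admissible second block by the Bai–Yin theorem (Bai and Silverstein, 2010), with $\mathcal B=[(1-\sqrt c)^2,(1+\sqrt c)^2]$. One factor with second moment $\omega>1+\sqrt c$ then produces the familiar outlier $\theta=\omega+c\omega/(\omega-1)$ of (Baik and Silverstein, 2006).

Put $p=(\omega-1)/\sqrt c$, and let $p_z>1$ solve $p_z+1/p_z=(1+c+z)/\sqrt c$. The map $\zeta\mapsto1+c+\sqrt c\,(\zeta+1/\zeta)$ sends the exterior of the unit disc onto the complement of $\mathcal B$. It sends $p$ to $\theta$ and $-p_z$ to $-z$. Therefore,
$$\gamma=\lim_{T\to\infty}\frac1{\log T}\sum_{z\in Z}\log\frac{1+p\,p_z}{p+p_z}.$$
For example, take $c=4$ and $\omega=7$. The critical number of penalties ranges from $\log T/\log3$, for very large penalties, to $\log T/\log(7/5)$, for very small ones.

The same model shows that the exponent one in Theorems 1(i) and 2(i) is best possible.

**Proposition 6 (No Rule Beats $1/T$)** *Let returns be Gaussian with $\Psi=I$, let $L\to\infty$, and fix $a\in(0,1)$. Consider the means $\mu_0=(a,0,\dots,0)'$ and $\mu_1=(1+T^{-1/2})\mu_0$. For large $T$, every data-dependent $f\in\mathcal F(Z)$ has, under one of these means, $\operatorname{Reg}(f;\mathcal F(Z))\ge1/(CT)$ with probability at least $1/4$.*

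## 6 Conclusions

On logarithmic grids with leakage index below one, the closed-form UPSA portfolio is asymptotically optimal out of sample. The constant one is sharp. Convex weights and frozen outliers both remove the threshold and give a nearly parametric rate.

Our analysis requires independent observations, a bounded spectrum, and simple priced outliers. It does not cover $\gamma=1$ or free weights on grids larger than $O(\log T)$. We have not shown that the exponent $2-2\gamma$ is exact for $1/2<\gamma<1$.

## A Proofs

Constants $C$ may depend on the model and on fixed parameters such as $\varepsilon$ and $\delta$, but not on $T$ or $f$. Lemmas 5–7 are proved in Section A.1.

Write $Q=(S-w)^{-1}$, $Q_t=(S_t-w)^{-1}$, $\bar\pi(w)=Qm$, $\bar\pi_t(w)=Q_tm_t$, and $R_t(w)=F_t'Q_tm_t$. Define
$$A_t(w)=1+\frac{F_t'Q_tF_t}{T}=\frac{\det(S-w)}{\det(S_t-w)}.$$
Let $K=(F_t'F_{t'}/T)_{t,t'}$ be the Gram matrix, and let $\sigma$ be its spectral probability measure at $e=T^{-1/2}(1,\dots,1)'$. The singular value decomposition gives
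$$\|\bar\pi(h)\|^2=\int\lambda|h(\lambda)|^2d\sigma(\lambda),\qquad s(w):=\int\frac{d\sigma(\lambda)}{\lambda-w}=\frac{m'Qm-1}{w}.$$

By Rosenthal's inequality, bounded moments of order $p$ imply
$$\|a'F_t\|_{L^p}\le C\|a\|,\qquad \|F_t\|_{L^p}\le C\sqrt T,\qquad \|m\|_{L^p}+\|m_t\|_{L^p}\le C\tag{8}$$
for deterministic $a$. In particular, $T^{-1}\sum_t|y_{jt}|^p=O_P(1)$. Variance calculations give $\|m\|^2=\|\mu\|^2+\operatorname{tr}\Psi/T+o_P(1)$ and $\tau=\operatorname{tr}\Omega/N+o_P(1)$. Both quantities therefore lie in $[1/C,C]$ whp.

We use standard properties of the Green function (Ransford, 1995). The function $g(w,-z)$ is jointly continuous for $\operatorname{Re}w>0$ and $z\in[0,\infty]$. Off $\mathcal B$, it is positive and harmonic in $w$. Hence
$$\epsilon(\delta):=\sup_{w\in\mathcal B^\delta,\ z>0}g(w,-z)\to0\quad\text{as }\delta\to0,$$
and $G_Z$ is $CL$-Lipschitz on each $\{\theta_j\}^{\delta_0}$.

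**Proof of Lemma 1.** Let $e_\xi(\lambda)=e^{i\xi\lambda}$. Duhamel's formula gives
$$\bar\pi(e_\xi)-\bar\pi_t(e_\xi)=\frac1Te^{i\xi S}F_t+\frac iT\int_0^\xi e^{i(\xi-x)S}F_t\,\big(F_t'e^{ixS_t}m_t\big)\,dx .$$
The exponentials are unitary, and $F_t$ is independent of $(S_t,m_t)$. By (8) and Hölder's inequality,
$$\|\bar\pi(e_\xi)-\bar\pi_t(e_\xi)\|_{L^{2k}}\le C(1+|\xi|)/\sqrt T.\tag{9}$$
The same bound holds if another observation is deleted first.

Fix $\xi=(\xi_1,\dots,\xi_k)$ and put $\kappa=\prod_i(1+|\xi_i|)$. Define
$$D_t=\prod_iR_t(e_{\xi_i})-E_*\prod_i\bar\pi_t(e_{\xi_i})'F.$$
Let $D_t^{(t')}$ be the same quantity with observation $t'$ also deleted from the portfolios. By (8) and (9), $\|D_t\|_{L^2}\le C$ and $\|D_t-D_t^{(t')}\|_{L^2}\le C\kappa/\sqrt T$.

Both $D_t$ and $D_t^{(t')}$ have mean zero given all observations other than $F_t$, and $D_t^{(t')}$ does not involve $F_{t'}$. Hence, for $t\ne t'$,
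$$\big|E[D_t\overline{D_{t'}}]\big|=\Big|E\Big[(D_t-D_t^{(t')})\overline{(D_{t'}-D_{t'}^{(t)})}\Big]\Big|\le C\kappa^2/T .$$
It follows that $\|T^{-1}\sum_tD_t\|_{L^2}\le C\kappa/\sqrt T$. By (9), replacing $\bar\pi_t$ by $\bar\pi$ under $E_*$ costs the same order.

Thus the discrepancy $D(\xi)$ in the lemma, evaluated at $f_i=e_{\xi_i}$, has $L^2$ norm at most $C\kappa/\sqrt T$. Fourier inversion, multilinearity, and Cauchy–Schwarz prove the first claim with
$$\Xi_k^2=C\int|D(\xi)|^2\kappa^{-4}\,d\xi,\qquad E[\Xi_k^2]\le \frac CT\int\kappa^{-2}\,d\xi .$$
For the last claim, integrating (9) gives $E\|\bar\pi(f)-\bar\pi_t(f)\|^4\le C/T^2$. Take a union bound over $t$. □

**Proof of Lemma 2.** The function $1/A_t(w)=1-[K(K-w)^{-1}]_{tt}$ is analytic off the spectrum of $S$. It is bounded by $1+\|S\|/\operatorname{dist}(w,\operatorname{spec}S)$. Apply Lemma 5 and Vitali's theorem along almost surely convergent subsequences. This gives
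$$\max_t|1/A_t(w)+wv(w)|\to0\tag{10}$$
in probability, uniformly on compact subsets of $\mathbb C\setminus(\mathcal B\cup\{0,\theta_1,\dots,\theta_r\})$.

The limit $-wv(w)$ is analytic off $\mathcal B$. It has no zero with $w\neq0$, because $\Lambda(v)\to\infty$ as $v\to0$ in (2). At $w=0$, it equals $1-c$ if $c<1$ and has a simple zero if $c>1$.

Since $0\preceq S_t\preceq S$, (10) confines all eigenvalues of all $S_t$, whp, to small neighborhoods of $\mathcal B$, the $\theta_j$, and $0$. By the argument principle, exactly one lies near each $\theta_j$. Near zero, there are none if $c<1$. If $c>1$, there are $N-T+1$, and they all vanish because $\operatorname{rank}S_t\le T-1$.

Near $\theta_j$, write
$$A_t(w)=\frac{y_{jt}^2}{T(\lambda_{jt}-w)}+B_t(w),$$
with $B_t$ analytic. Integrate over a small fixed circle around $\theta_j$. The polar part contributes nothing, so (10) yields
$$B_t(\lambda_j)=\frac1{2\pi i}\oint\frac{A_t(w)}{w-\lambda_j}\,dw=\frac1{\beta_j}+o_P(1)$$
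uniformly in $t$. By the determinant formula, $(\lambda_{jt}-w)A_t(w)$ vanishes at $w=\lambda_j$. Hence $y_{jt}^2/T=(\lambda_j-\lambda_{jt})B_t(\lambda_j)$, which is (3). □

**Proof of Lemma 3.** The ensemble consists of the real rational functions that vanish at infinity and have at most simple poles, all located in $-Z$. Thus $\log|f|-G_Z$ is subharmonic off $\mathcal B$, and the maximum principle gives (a).

For (b), let $\nu_Z$ be the sum of the harmonic measures on $\mathcal B$ seen from the points $-z_i$. It has mass $L$, and
$$G_Z(w)=\int\log|w-a|\,d\nu_Z(a)-\sum_i\log|w+z_i|+\mathrm{const}.$$
Take the $a_i$ to be quantiles of $\nu_Z$, so that the distribution functions of $\nu_Z$ and $\sum_i\delta_{a_i}$ differ by at most one. On $\mathcal B$, the integrand equals $\log\max(|w-a|,\delta)$, which is $1/\delta$-Lipschitz in $a\in\mathbb R$. Integration by parts proves (b). The maximum principle then gives
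$$\sup_{\mathcal B^\delta}|\Phi_Z|\le e^{C/\delta+L\epsilon(\delta)}.\tag{11}$$

For (c), construct $\Phi_Z$ with $J$ in place of $\mathcal B$. The Green functions are bounded away from zero on $\Gamma$. Hence (b) and (11), with small $\delta$, give $\sup_J|\Phi_Z|/\inf_\Gamma|\Phi_Z|\le Ce^{-L/C}$. Put
$$f(\lambda)=\operatorname{Re}\frac1{2\pi i}\oint_\Gamma\frac{f_0(\zeta)}{\zeta-\lambda}\Big(1-\frac{\Phi_Z(\lambda)}{\Phi_Z(\zeta)}\Big)d\zeta .$$
As a function of $\lambda$, the integrand vanishes at infinity and has only simple poles in $-Z$. So $f\in\mathcal F(Z)$, and Cauchy's formula gives the error bound. The final assertion follows by first approximating with a polynomial. □

**Proof of Lemma 4.** Let $I$ be one of the intervals of $\mathcal B$, and let $I'$ be $I$ shortened by $\delta$ at each end. Put $\ell=(\log T)^{-3}$ and $\eta=(\log T)^{-7}$.

*Step 1: short intervals carry mass.* For $v\in\mathbb C_+$,
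$$v-v^2\mu'(I_N+v\Omega)^{-1}\mu=(1-\mu'\Omega^{-1}\mu)\,v+v\,\mu'\Omega^{-1}(I_N+v\Omega)^{-1}\mu .$$
The last term has non-negative imaginary part, and $1-\mu'\Omega^{-1}\mu=(1+\mu'\Psi^{-1}\mu)^{-1}\ge1/C$. Lemma 5 and compactness give $\operatorname{Im}E[s(x+i\eta)]\ge2/C$ for all $x\in I'$ and large $T$.

By Chebyshev's inequality, whp $\operatorname{Im}s(x+i\eta)\ge1/C$ at all points of a mesh of $I'$ with spacing $\ell/4$. On the other hand,
$$\operatorname{Im}s(x+i\eta)\le\eta^{-1}\sigma([x-\ell/4,x+\ell/4])+16\eta/\ell^2 .$$
Thus, whp, every subinterval of $I'$ of length $\ell$ has $\sigma$-mass at least $\eta/C$.

*Step 2: propagation.* Let $M=\sup_{\mathcal B^{\delta_0}}|h|$ and $M_0=\max(\sup_{I'}|h|,T^{-A}M)$. Parametrize the ellipses whose foci are the endpoints of $I'$ by $w=x_0+l(\zeta+1/\zeta)/2$, where $x_0$ and $l$ are the midpoint and half-length of $I'$.

For some $R>1$ independent of $\delta$, the image of $1\le|\zeta|\le R$ lies in $\mathcal B^{\delta_0}$. Also, $\log|\zeta|\le C\sqrt{\operatorname{dist}(w,I')}$. Hadamard's three-circles theorem gives, on this image,
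$$|h(w)|\le M_0\,T^{C_1A\sqrt{\operatorname{dist}(w,I')}},$$
with $C_1$ independent of small $\delta$. Cauchy's estimate on circles of radius $(\log T)^{-2}$ yields $|h'|\le CM_0\log^2T$ on $I'$.

By Step 1, every point of $I'$ is within $\ell$ of a point of $I'$ at which $|h|\le C\eta^{-1/2}\|\bar\pi(h1_{\mathcal B})\|$. Therefore,
$$\sup_{I'}|h|\le C\eta^{-1/2}\|\bar\pi(h1_{\mathcal B})\|+CM_0/\log T .$$
For large $T$, this implies $M_0\le(\log T)^4\|\bar\pi(h1_{\mathcal B})\|+T^{-A}M$. Points of $I^\delta$ are within $2\delta$ of $I'$. Choosing $C_1A\sqrt{2\delta}<\varepsilon$ proves (4).

*Step 3: the ensemble.* For logarithmic grids, Lemma 3(a) gives $\sup_{\mathcal B^{\delta_0}}|f|\le T^{C_2}\sup_{\mathcal B}|f|$. We may assume $\varepsilon<1$. Apply (4) with $\varepsilon/3$ and $A=C_2+1$, and absorb the last term. This gives $\sup_{\mathcal B^\delta}|f|\le2T^{\varepsilon/3}\|\bar\pi(f)\|$.

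For small $\delta$ and large $T$, we have $G_Z\le(\gamma_j+\varepsilon/3)\log T$ on $\{\theta_j\}^\delta$. Lemma 3(a) completes the proof of (5). □

**Proof of Theorem 1(i).** Take a small $\varepsilon$ and the corresponding $\delta$ from Lemma 4. Let $\chi_0$ be a smooth cutoff on $\mathbb R$ that equals one within $\delta/4$ of $\mathcal B$ and vanishes beyond distance $\delta/2$. Define $\chi_j$ in the same way around $\theta_j$. Put
$$\tilde f=\chi_0f+\sum_{j=1}^rf(\lambda_j)\chi_j .$$
By Lemma 2, whp $\bar\pi(\tilde f)=\bar\pi(f)$ and $R_t(\tilde f)=R_t^\circ(f)$ for all $f$ and $t$. Since $n_j|f(\lambda_j)|\le\|\bar\pi(f)\|$, Cauchy's estimates give
$$\|\tilde f\|_{H^2}\le C\Big(\sup_{\mathcal B^\delta}|f|+\|\bar\pi(f)\|\Big).\tag{12}$$
For $f\in\mathcal F(Z)$, the right side is at most $CT^\varepsilon\|\bar\pi(f)\|$.

Lemma 1 applied to $\chi_j$ gives $\max_t|n_{jt}-n_j|=o_P(1)$. By (5) and Cauchy's estimate, $|f'|\le CT^{\gamma+\varepsilon}\|\bar\pi(f)\|$ within $\delta/2$ of each $\theta_j$. Together with (3), this yields
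$$|R_t(f)-R_t(\tilde f)|\le CT^{\gamma-1+\varepsilon}\|\bar\pi(f)\|\sum_j|y_{jt}|^3 .$$
Hence $\|R(f)-R(\tilde f)\|_T\le O_P(T^{\gamma-1+\varepsilon})\|\bar\pi(f)\|$, uniformly in $f$.

The map $Pf=\bar\pi(f)'F$ is injective on $\mathcal F(Z)$ by (5), and $\|Pf\|_*$ is comparable to $\|\bar\pi(f)\|$. By Lemma 1 and (12), the hypotheses of Lemma 6 hold with
$$\rho=O_P\big(T^{2\varepsilon-1/2}+T^{\gamma-1+\varepsilon}\big).$$
That lemma gives invertibility and a regret of at most $9\rho^2/2$. Since $\varepsilon$ is arbitrary, the claim follows. □

**Proof of Theorem 2.** For (i), apply the preceding argument to $R^\circ(f)=R(\tilde f)$. There is no leakage term, so $\rho=O_P(T^{2\varepsilon-1/2})$ for every $\gamma$.

For (ii), whp all functions in all $\mathcal F_C(Z)$ are bounded by one constant on $\mathcal B^{\delta_0}$ and on the discs $\{\theta_j\}^{\delta_0}$. Uniformly over these functions, $\|\tilde f\|_{H^2}\le C$ and, by (3), $\|R(f)-R(\tilde f)\|_T=O_P(1/T)$. Hence $U_{LOO}(f)=U_{LOO}(\tilde f)+O_P(1/T)$.

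Let $f=f_{CUPSA}$, let $f^*$ be the oracle in $\mathcal F_C(Z)$, and put $h=f-f^*$. Use $U_{LOO}(f)\ge U_{LOO}(f^*)$, and apply Lemma 1 to $\tilde h$ and to the pair $(\tilde h,\tilde f+\tilde f^*)$. This gives
$$\operatorname{Reg}\le O_P(T^{-1/2})\|\tilde h\|_{H^2}+O_P(1/T)\le O_P(T^{\varepsilon-1/2})\|\bar\pi(h)\|+O_P(1/T).$$
The second inequality uses (12) and (4), with $A=1$ and $\varepsilon<1/2$.

The first-order condition for $f^*$ on a convex set gives $\operatorname{Reg}\ge\frac12\bar\pi(h)'\Omega\bar\pi(h)\ge\|\bar\pi(h)\|^2/C$. Therefore $\operatorname{Reg}=O_P(T^{2\varepsilon-1})$. None of these bounds depends on $Z$. □

**Proof of Corollary 3.** Whp, $U_{OOS}$ is Lipschitz on bounded sets for the uniform norm on $J$, with a deterministic constant. Part (i) and the analytic case of (ii) follow from Theorems 1 and 2 and Lemma 3(c).

By Löwner's theorem, a non-negative, matrix monotone decreasing function has the form
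$$f_0(\lambda)=\int_{[0,\infty]}\frac{1+z}{\lambda+z}\,d\nu(z)$$
for a finite positive measure $\nu$. Hence $\sup_\Gamma|f_0|\le C\min_Jf_0\le C\|\bar\pi(f_0)\|$ whp. Only functions with $U_{OOS}(f_0)\ge0$ matter for the supremum, and these have $\|\bar\pi(f_0)\|\le C$. They form a uniformly bounded analytic class. □

**Proof of Proposition 4.** Put $d_j=\lfloor\gamma_j\rfloor$. For $f\in\mathcal F(Z)$, define
$$a_{jk}(f)=n_j\Big(-\frac{\beta_j}T\Big)^k\frac{f^{(k)}(\lambda_j)}{k!},\qquad Pf=\bar\pi(f)'F+\sum_j\sum_{k=1}^{d_j}a_{jk}(f)\,y_j^{2k+1}.$$

*Step 1: non-degeneracy.* For any vector $b$ and any coefficients $a_{jk}$,
$$\Big\|b'F+\sum_j\sum_{k=1}^{d_j}a_{jk}y_j^{2k+1}\Big\|_*\ge\frac1C\Big(\|b\|+\sum_{j,k}|a_{jk}|\Big).\tag{13}$$
To see this, note that a monic polynomial of degree $n$ is smaller than $x^n$ in absolute value only on a set of length at most $2nx$. The densities are bounded, so the monic orthogonal polynomials of each coordinate of $X$ have norms bounded below, for each fixed degree.

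Expand in products of these polynomials. It follows that the $L^2$ norm of a polynomial in $X$ of degree $n$ is at least $1/C$ times the Euclidean norm of its degree-$n$ coefficients. For the top degree $n=2k+1$ in (13), that Euclidean norm is at least
$$\Big\|(\Psi^{1/2})^{\otimes n}\sum_ja_{jk}u_j^{\otimes n}\Big\|\ge\frac1C\Big(\sum_ja_{jk}^2\Big)^{1/2}.$$
Subtract $\sum_ja_{jk}y_j^n$, whose norm is at most $C\sum_j|a_{jk}|$, and repeat at the next degree. At the last step use $\Omega\succeq I_N/C$. This proves (13).

*Step 2: the LOO moments are those of $Pf$.* Choose $\varepsilon<1/4$ with $\gamma_j+\varepsilon<d_j+1$ for all $j$. Expand $f(\lambda_{jt})-f(\lambda_j)$ to order $d_j$. By (3), (5), and Cauchy's estimate, the remainder contributes at most
$$CT^{\gamma_j+\varepsilon-d_j-1}\|\bar\pi(f)\|\,|y_{jt}|^{2d_j+3}$$
to $R_t(f)$.

Put $Y_{jt}=R_t(\chi_j)/n_j$, which equals $(1+o_P(1))y_{jt}$ uniformly in $t$. By (3) and (13), uniformly in $f$,
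$$\Big\|R(f)-R(\tilde f)-\sum_{j,k}a_{jk}(f)Y_j^{2k+1}\Big\|_T\le o_P(1)\|Pf\|_* .$$
Now apply Lemma 1 to products of the functions $\tilde f$ and $\chi_j/n_j$, noting that $\bar\pi(\chi_j/n_j)=u_j$. The relative errors are $O_P(T^{2\varepsilon-1/2})$.

Thus Lemma 6 applies to $P$ with $\rho=o_P(1)$. Set $a_{jk}=a_{jk}(f_{UPSA})$. Lemma 6 and (13) give invertibility and the stated bounds. They also give (7) for every $h=Pf$ of bounded norm, including $h=\hat x+q$.

*Step 3: linear test payoffs.* Since $\gamma>1$, $L$ has the order of $\log T$. Take a subgrid with $\lfloor\sqrt{\log T}\rfloor$ points. By Lemma 3(c), its ensemble contains functions $f$ that converge to $f_0$ uniformly on $J$.

By Lemma 3(a), their derivatives of any fixed order near $\theta_j$ are at most $T^{o(1)}$. Hence $a_{jk}(f)\to0$ and $\|Pf-\bar\pi(f_0)'F\|_*=o_P(1)$. This proves (7) for $\bar\pi(f_0)'F$. Taking $f_0=\chi_j$ proves it for $y_j$.

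*Step 4: the cubic test payoff.* Let $\gamma_j>1$ and $n=1+\max_id_i$. Choose $Z_0\subset Z$ with $nr+1$ points, and put
$$\varphi(\lambda)=\Phi_{Z\setminus Z_0}(\lambda)\prod_{i\ne j}(\lambda-\lambda_i)^n\prod_{z\in Z_0}\frac{1+z}{\lambda+z},\qquad f(\lambda)=\frac{T(\lambda_j-\lambda)}{\beta_jn_j}\,\frac{\varphi(\lambda)}{\varphi(\lambda_j)},$$
where the first product runs over the other outliers. This $f$ vanishes at infinity and has only simple poles in $-Z$, so it belongs to $\mathcal F(Z)$. It also vanishes at every outlier.

By Lemma 3(b), $|\varphi(\lambda_j)|\ge T^{\gamma_j-o_P(1)}$. By (11), with $\delta$ small, $\sup_{\mathcal B^\delta}|f|\le T^{(1-\gamma_j)/2}$ whp. So $\|\bar\pi(f)\|=o_P(1)$.

Next, $a_{ik}(f)=0$ for $i\ne j$, and $a_{j1}(f)=1$. The function $\varphi$ has $O(L)$ zeros and poles, all bounded away from $\lambda_j$. Therefore $|a_{jk}(f)|\le C(L/T)^{k-1}$ for $k\ge2$. We conclude that $\|Pf-y_j^3\|_*=o_P(1)$, which completes (i).

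*Step 5: the lower bound.* The residual $1-x^*$ is orthogonal to all returns of the ensemble. By Lemma 3(c), it is orthogonal up to $o_P(1)$ to each fixed $\bar\pi(f_0)'F$, and so to each $y_j$.

In case (ii), $q=ay^3$. With $D=x^*-\hat x$, equation (7) for $y$ and $y^3$ reads
$$E_*[Dy]=aE_*[y^4]+o_P(1),\qquad E_*[(1-x^*)y^3]+E_*[Dy^3]=aE_*[y^6]+o_P(1).$$
Eliminate $a$, apply Cauchy–Schwarz, and use (6). The denominator in (ii) is bounded away from zero by (13). □

**Proof of Theorem 1(ii).** Invertibility follows from Proposition 4.

For Gaussian $F$, the payoff $y_j^3-3E_*[y_j^2]\,y_j$ is uncorrelated with every linear function of $F$ and has mean $-2(E_*y_j)^3$. Since $E_*[(1-x^*)y_j]=o_P(1)$,
$$E_*[(1-x^*)y_j^3]=-2(E_*y_j)^3\,E_*[1-x^*]+o_P(1).\tag{14}$$
Here $E_*[1-x^*]=\|1-x^*\|_*^2\ge1-\mu'\Omega^{-1}\mu\ge1/C$. Also, $|E_*y_j|\ge1/C$ whp, by Lemma 7. Thus (14) is bounded away from zero whp.

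Fix a countable dense set of points $w\in\mathbb C_+$. By diagonalization, there are events of probability tending to one on which all the whp bounds above hold and each error in (7), (14), Step 5 above, and Lemma 7 tends to zero uniformly. We include the test functions $f_0=1/(\lambda-w)$ through their real and imaginary parts.

Suppose the theorem is false. Then we can choose a deterministic sequence of samples in these events, with $T\to\infty$, along which $\|x^*-\hat x\|_*\to0$. By (7),
$$E_*[q\,\bar\pi(w)'F]\to0 .\tag{15}$$

By Gaussianity, the projection of $q$ on the affine functions of $F$ has the form $\alpha+\sum_jb_jy_j$, with bounded coefficients. Pass to a subsequence on which $\alpha$, $b_j$, and $E_*y_j$ converge, and keep the same symbols for the limits. We may also assume that the spectral measure of $\Omega$ at $\mu$ converges to a measure $\nu$. It has compact support in $(0,\infty)$, and it is non-zero because $\|\mu\|\ge|E_*y_j|$.

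Put $p_j=b_jE_*y_j$. By Lemma 7 and (15),
$$\alpha\int\frac{v\,d\nu(\omega)}{1+\omega v}+\sum_jp_j\Big(1-\frac1{v\,(\theta_j-\Lambda(v))}\Big)=0$$
at the points $v=v(w)$. The left side is meromorphic in $v\in\mathbb C_+$, so it vanishes identically. As $v\to i\infty$, we have $\Lambda(v)\to0$, and hence $\alpha\int\omega^{-1}d\nu+\sum_jp_j=0$. Substituting this back gives
$$-\alpha\int\frac{v(w)}{1+\omega v(w)}\,\frac{d\nu(\omega)}{\omega}=\sum_j\frac{p_j}{\theta_j-w},\qquad w\in\mathbb C_+ .$$
Let $w$ tend to a point of $\mathcal B$ with $\operatorname{Im}v>0$. The right side becomes real, while the integral has positive imaginary part. Thus $\alpha=0$. The right side then vanishes identically, so all $p_j$, and hence all $b_j$, are zero.

Consequently, $E_*q\to0$ and $E_*[qx^*]\to0$. Equation (7) with $h=\hat x+q$ gives
$$E_*q-2E_*[qx^*]-\|q\|_*^2\to0,$$
so $\|q\|_*\to0$. Finally, take $j$ with $\gamma_j>1$. Equation (7) with $h=y_j^3$ gives $E_*[(1-x^*)y_j^3]\to0$, which contradicts (14). □

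**Proof of Proposition 5.** Write $K=K_0+YY'/T$, where $Y$ is the $T\times k$ matrix of factor returns. The matrix $K_0$ is orthogonally invariant and independent of $Y$. By the Marchenko–Pastur theorem, $T^{-1}\operatorname{tr}(K_0-w)^{-1}\to v(w)$.

Hence $a'(K_0-w)^{-1}b-v(w)a'b\to0$ in probability whenever $a,b$ are among $e$ and the columns of $Y/\sqrt T$. By Vitali's theorem, the convergence is locally uniform off $\mathcal B\cup\{0\}$. The determinant lemma and the Woodbury formula give
$$\frac{\det(K-w)}{\det(K_0-w)}\to\prod_i(1+\omega_iv(w)),\qquad s(w)\to v-v^2\mu_f'(I_k+v\Omega_f)^{-1}\mu_f ,$$
the latter away from the zeros of the product. These zeros are positive, simple, and finite in number, because $v>0$ on the negative axis and $v'>0$ on every real gap.

The argument principle now identifies the outliers. It remains to examine eigenvalues near zero. If $c>1$, there are none, since $K\succeq K_0$. If $c<1$, the product has a pole of order $k$ at zero. So $K$ has exactly $T-N$ eigenvalues nearby, and they all vanish. This proves (b), while (a) is inherited from the second block.

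The limit of $s$ has a pole at every $\theta_j$. The residue of $s$ at $\lambda_j$ is $-n_j^2/\lambda_j$, which proves (c). □

**Proof of Proposition 6.** Let $\Pi$ be the orthogonal projector on $\{\bar\pi(f):f\in\mathcal F(Z)\}$. Under mean $\mu_i$, the oracle portfolio is $\Pi\mu_i/(1+\|\Pi\mu_i\|^2)$. Regret is at least half the squared distance from it.

By Proposition 5 and Lemma 3(c), under $\mu_0$ the range of $\Pi$ contains a vector $m+o_P(1)$. Since $\mu_0'm\to a^2$, we have $1/C\le\|\Pi\mu_0\|\le a$ whp. The derivative of $x/(1+x^2)$ is bounded away from zero on compact subsets of $[0,1)$. So the two oracles are then at least $1/(C\sqrt T)$ apart, and one of the two regrets is at least $1/(CT)$.

The two sample laws have Kullback–Leibler divergence $a^2/2$, and hence total variation distance at most $a/2$. The two probabilities of regret at least $1/(CT)$ therefore sum to at least $1-a/2-o(1)>1/2$. □

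### A.1 Auxiliary Lemmas

The first lemma is a standard type of resolvent estimate. We prove the version needed here, with a non-zero mean and a shrinking imaginary part.

**Lemma 5 (Resolvent Estimates)** *Let $w=w_T$ be deterministic, with $\eta=\operatorname{Im}w\ge(\log T)^{-7}$. Suppose $w\to w_0$, where $w_0\in\mathbb C_+$, or $w_0>0$ and $\operatorname{Im}v(w_0)>0$. Put $v=v(w_0)$. Under Assumption 1,*
$$\max_t|1/A_t(w)+w_0v|=o_P(1),\qquad E[s(w)]=v-v^2\mu'(I_N+v\Omega)^{-1}\mu+o(1).$$
*Moreover, $\operatorname{Var}s(w)\le(\log T)^C/T$, uniformly for $\eta\ge(\log T)^{-7}$ and $1/C\le|w|\le C$.*

**Proof.** Write $\approx$ for equality up to $(\log T)^C/\sqrt T$, and put $a=E[A_1]$. Both $A_t$ and $a$ have non-negative imaginary parts, and $\operatorname{Im}(wA_t)\ge\eta$ and $\operatorname{Im}(wa)\ge\eta$. Consequently, $1/A_t$, $1/a$, $Q$, $Q_t$, and $D=(\Omega/a-w)^{-1}$ are all bounded by $C/\eta$.

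The Sherman–Morrison formula gives $Q=Q_t-Q_tF_tF_t'Q_t/(TA_t)$, and therefore
$$QF_t=\frac{Q_tF_t}{A_t},\qquad \bar\pi(w)-\bar\pi_t(w)=\frac{1-R_t(w)}{TA_t}\,Q_tF_t,\tag{16}$$
$$1-\bar\pi(w)'F_t=\frac{1-R_t(w)}{A_t},\qquad m'Qm-m_t'Q_tm_t=\frac1T\Big(1-\frac{(1-R_t(w))^2}{A_t}\Big).\tag{17}$$
The last identity, (8), and the Efron–Stein inequality give the variance bound.

For deterministic $M$, bounded eighth moments imply $E|X_t'MX_t-\operatorname{tr}M|^4\le C(\operatorname{tr}MM^*)^2$ (Bai and Silverstein, 2010, Lemma B.26). Deleting one observation changes $\operatorname{tr}\Omega Q_t$ by at most $\|\Omega\|/\eta$ (Silverstein and Bai, 1995, Lemma 2.6). With (8) and the bounded differences inequality, these facts yield $\|A_t-a\|_{L^4}\approx0$. A union bound gives $\max_t|1/A_t-1/a|=o_P(1)$.

From $Q-D=Q(\Omega/a-S)D$ and (16),
$$E[Q]-D=\frac1aE[Q-Q_1]\,\Omega D+E\Big[\Big(\frac1a-\frac1{A_1}\Big)Q_1F_1F_1'\Big]D .$$
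Testing against deterministic unit vectors and using (8) gives $\|E[Q]-D\|\approx0$ and $\|E[Q_1]-D\|\approx0$. In particular, $a\approx1+\operatorname{tr}(\Omega D)/T$.

Put $\hat v=-1/(wa)\in\mathbb C_+$, so that $D/a=\hat v(I_N+\hat v\Omega)^{-1}$. The last relation says that $w':=\Lambda_T(\hat v)\approx w$. Here $\Lambda_T$ is (2) with $N/T$ and the eigenvalue distribution of $\Omega$ in place of $c$ and $H$. Thus $w'\in\mathbb C_+$ for large $T$.

The functions $\Lambda_T-w'$ converge locally uniformly on $\mathbb C_+$ to the non-constant function $\Lambda-w_0$, which vanishes at $v$. By Hurwitz's theorem, they have zeros that converge to $v$. Uniqueness in (2), applied to $\Lambda_T$, identifies these zeros with $\hat v$. So $\hat v\to v$, which proves the first claim.

Finally, (16) gives
$$E[R_1(w)]\approx\mu'E[\bar\pi(w)]=E[\mu'Q_1F_1/A_1]\approx\mu'D\mu/a .$$
Averaging (17) gives $-wE[s(w)]\approx(1-E[R_1(w)])/a$. These two relations prove the second claim. □

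**Lemma 6 (Perturbed Projections)** *Let $P$ and $R$ be linear maps from a finite-dimensional real space to square-integrable payoffs and to $\mathbb R^T$, with $P$ injective. Suppose $\rho\le1/2$ and, for all $f,h$,*
$$|\langle1,Rf\rangle_T-E_*Pf|\le\rho\|Pf\|_*,\qquad|\langle Rf,Rh\rangle_T-E_*[Pf\,Ph]|\le\rho\|Pf\|_*\|Ph\|_* .$$
*Then $R$ is injective, and the maximizer $\hat f$ of $\langle1,Rf\rangle_T-\frac12\|Rf\|_T^2$ satisfies*
$$\|P\hat f\|_*\le2,\qquad|E_*[(1-P\hat f)Ph]|\le3\rho\|Ph\|_*,\qquad\max_fE_*U(Pf)-E_*U(P\hat f)\le\tfrac92\rho^2 .$$

**Proof.** We have $\|Rf\|_T^2\ge\frac12\|Pf\|_*^2$, so $R$ is injective. The vector $R\hat f$ is an orthogonal projection of $1$. Hence $\|R\hat f\|_T\le1$ and $\langle1-R\hat f,Rh\rangle_T=0$, which give the first two bounds. The utility shortfall is half the squared norm of the projection of $1-P\hat f$ on the range of $P$. That norm is at most $3\rho$. □

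**Lemma 7 (Pricing the Outliers)** *For fixed $w\in\mathbb C_+$ and $v=v(w)$, the following hold up to $o_P(1)$:*
$$E_*y_j=\frac{n_j}{\beta_j},\qquad E_*[\bar\pi(w)'F]=v\,\mu'(I_N+v\Omega)^{-1}\mu,\qquad E_*[y_j\,\bar\pi(w)'F]=\Big(1-\frac1{v(\theta_j-w)}\Big)E_*y_j .$$

**Proof.** Away from the spectrum, $\|(1-\bar\pi(w)'F_t)_t\|_T$ is bounded whp. By (10) and (17),
$$1-R_t(w)=-\frac{1-\bar\pi(w)'F_t}{wv(w)}\tag{18}$$
up to $o_P(1)$ in $\|\cdot\|_T$, uniformly on the compact sets in (10). Averaging over $t$ and using Lemma 1 gives $1-E_*[\bar\pi(w)'F]=s(w)/v+o_P(1)$. The second formula follows from Lemma 5.

Next, integrate (18) around $\theta_j$. The residue on the left is $R_t(\chi_j)$, and the residue on the right is $-n_j\,u_j'F_t/(\lambda_jv(\lambda_j))$. Thus $R_t(\chi_j)/n_j=u_j'F_t/\beta_j$ up to $o_P(1)$ in $\|\cdot\|_T$. Averaging and Lemma 1 give the first formula.

Multiply the last relation by (18), average over $t$, and use
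$$\frac1T\sum_t\big(1-\bar\pi(w)'F_t\big)\,u_j'F_t=-\frac{w\,n_j}{\lambda_j-w}.$$
By Lemma 1, $E_*[(1-\bar\pi(w)'F)\,y_j]=n_j/(\beta_jv(\theta_j-w))+o_P(1)$. This is the third formula. □
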